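# Simple Pricing for the Cloud: Tight Ratios for Pooled Servers and the Value of a Few More Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kash, Key, and Suksompong showed that on one server, a single price per time step obtains $50\%$ of the welfare or revenue of prices that depend on the job length. We strengthen this theorem in three ways, keeping the assumptions that jobs are i.i.d. and that value per time step is independent of length.

First, we consider $k$ identical pooled servers with arrivals no more variable than Poisson. A random price that ignores the job length obtains a fraction $\gamma_k$ of both the welfare and the revenue of any dynamic, length-dependent policy with finitely many prices. Here $\gamma_1=1/2$, $\gamma_2=3/5$, and $\gamma_k\to1$. For a deterministic price and one objective the fraction is $1/2$. Both ratios are tight for every $k$, even against two static prices.

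Second, for one server with at most one arrival per step, the worst-case relative loss from using only $d$ prices is at most $1/(d+1)$ and is of order exactly $(\log d)/d^3$.

Third, for $n$ pools of equal size with a common value distribution, the worst-case factor lost by one deterministic price lies between the harmonic number $H_n$ and $H_n+\ln4$.

## 1 Introduction

A cloud customer is typically billed by multiplying a rate by the time used. The provider could do better with a separate rate for each duration, or with rates that react to congestion, but such schemes are harder to publish and to understand. Kash, Key, and Suksompong [8] measured the cost of simplicity for one server that receives at most one job per time step. Their main theorem says that, given any table of length-dependent prices, one of its entries used alone obtains half of the table's welfare, and one obtains half of its revenue.

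The constant $1/2$ is tight in their model. They asked what happens when a job may use any free server, when several jobs arrive together, and when welfare and revenue must be approximated at once.

Our first result answers these three questions. Suppose that $k$ identical servers are pooled and that the number of arrivals per step is no more variable than a Poisson variable. As in [8], jobs are i.i.d., and value per time step is independent of length. Let
$$\gamma_k=\frac{\sum_{j=0}^{k-1}k^j/j!}{\sum_{j=0}^{k}k^j/j!},\qquad\text{so that}\quad \gamma_1=\frac12,\quad\gamma_2=\frac35,\quad\gamma_3=\frac{17}{26},\quad 1-\gamma_k\sim\sqrt{\frac2{\pi k}}.$$
Given a table, quote each job a random entry, weighting each entry by the amount of work that arrives with the corresponding length. We show that this obtains a fraction $\gamma_k$ of the table's welfare and revenue simultaneously. The rule needs no knowledge of the value distribution. With other weights, the guarantee extends to dynamic policies with finitely many prices.

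We also show that $\gamma_k$ is the exact worst-case ratio for every $k$. If the price must be deterministic, the exact ratio for one objective is $1/2$ for every $k$, and no constant is possible for both objectives together. For continuous regular value distributions, however, a deterministic price achieves $\gamma_k$ for both.

We then return to the single server of [8] and ask how quickly the loss falls when more than one price is allowed. We show that $d$ entries of a table retain a fraction $d/(d+1)$ of a given objective; the case $d=1$ is the theorem of [8]. For large $d$ the loss is far smaller, and we determine its worst-case order to be $(\log d)/d^3$. Neither bound depends on the number or size of the job lengths.

Finally, we consider $n$ pools of equal size with different workloads and a common value distribution. For single servers with equal arrival probabilities, the guarantee of [8] in terms of $n$ is $1/(2H_n)$. We improve it to more than $1/(H_n+\ln4)$ without those two restrictions, and we show that no deterministic price can guarantee more than $1/H_n$.

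### 1.1 Related work

The closest work after [8] concerns reusable resources in continuous time with Poisson arrivals. The constant $\gamma_k$ is known there: Levi and Radovanović [9] proved that a static admission policy obtains this fraction of a fluid relaxation. We use their method of comparing a relaxation with a blocking probability. Aminian, Niazadeh, and Nuti [1] obtain the same constant for stationary contention resolution and apply it to Poisson arrivals.

Besbes, Elmachtoub, and Sun [3] showed that, for one class of customers with regular values, a static price obtains $15/19$ of several objectives of the optimal dynamic policy. The idea of averaging a dynamic policy to serve several objectives comes from their work. Elmachtoub and Shi [5] extended the revenue bound to general service times and several classes, with a separate price for each class. For irregular values they use random prices, and they give a tight $1/2$ bound for deterministic prices against a concavified benchmark. Balseiro, Ma, and Zhang [2] study two prices that depend on the remaining stock, whereas our price lists depend on the job length.

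The guarantees of [3, 5, 9] rest on Erlang's loss formula. In discrete time that formula is not exact, and blocking depends on more than the mean job length (see, e.g., [7]). We therefore prove the two-sided estimate that we need in its place. Its monotonicity step is in the spirit of Sonderman's comparisons of queues [11], and convexity in the number of servers was studied by Wolff and Wang [12]. Our matching example shows that, in discrete time, a table with two entries already forces the full loss $1-\gamma_k$.

In discrete time, Boodaghians et al. [4] compute revenue-optimal dynamic price menus for one server. Our analysis of short price lists uses two classical ideas: linearizing a ratio [6] and approximating a convex function by tangents [10].

## 2 Preliminaries

A *pool* consists of $k$ identical servers, initially free. In each time step, $N$ jobs arrive and are considered one after another. The numbers $N$ are i.i.d. across steps and have mean $R>0$.

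We assume throughout that $N$ is *sub-Poisson*: $\mathbb E f(N)\ge\mathbb E f(N')$ for every bounded concave $f$ on the nonnegative integers, where $N'$ is Poisson with mean $R$. Standard examples are Poisson variables and sums of independent Bernoulli variables. The single-server model of [8] is the case $k=1$, $N\le1$.

Jobs are i.i.d. and independent of the numbers of arrivals. A job has a length $a\in\{1,\dots,L\}$ and a value per time step $v\ge0$ with finite mean. Except in Subsection 3.4, $v$ is independent of $a$. An accepted job occupies one server for $a$ steps, including the current one. A job that is not accepted on arrival is lost. Let $r_a$ be the expected number of jobs of length $a$ per step, and let $S=\sum_a ar_a$.

A job quoted a price $p\geq 0$ per time step buys if $v\ge p$. Define
$$q(p)=\Pr[v\ge p],\qquad \varphi_w(p)=\mathbb E[v\,\mathbf 1\{v\ge p\}],\qquad \varphi_r(p)=p\,q(p).$$
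An *objective* is welfare, revenue, or a convex combination of them, and $\varphi$ denotes the corresponding combination of $\varphi_w$ and $\varphi_r$. For a distribution $\mu$ on prices, $q(\mu)$ and $\varphi(\mu)$ denote expectations.

We distinguish four ways of treating a job that finds a free server.

- A *policy* turns the job away or quotes a price from a finite list $P$. It may use the job's length, the history, and randomness, but not the job's value.
- A *table* quotes a price $p_a$ that depends only on the length.
- A *lottery* quotes an independent draw from a fixed distribution $\mu$.
- A *fixed price* quotes the same $p$ to every job.

The *value* $c$ of a scheme is the lower limit, as $T\to\infty$, of $1/T$ times the expected objective from the jobs accepted in the first $T$ steps.

Let $Z_k(x)=\sum_{j=0}^kx^j/j!$ and $A(x)=Z_{k-1}(x)/Z_k(x)$. Then $1-A$ is Erlang's loss formula, and $\gamma_k=A(k)$. We use the standard facts that, for $x>0$,
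$$A'(x)<0,\qquad (xA(x))'>0,\qquad A(x)\ge\frac{k}{k+x}.\tag{1}$$
To verify them, put $\pi_j=x^j/(j!Z_k(x))$ for $0\le j\le k$, so that $A=1-\pi_k$. The first follows from $1/\pi_k=\sum_j(k!/j!)x^{j-k}$. For the second, $xA(x)$ is the mean of $\pi$, and its derivative is the variance of $\pi$ divided by $x$. The third follows from $k\pi_k=x\pi_{k-1}\le xA(x)$.

## 3 One Pool

In this section we compare length-independent prices with arbitrary policies on one pool. After a warm-up, we prove the general guarantees, show that they are tight, and extend the welfare guarantee to correlated lengths and values.

### 3.1 Warm-Up: One Server

Suppose that $k=1$ and $N\le1$. By the formula in [8], which also follows from Lemma 3.1 below, a table has value
$$c=\frac{\sum_a ar_a\varphi(p_a)}{1+\sum_a(a-1)r_aq(p_a)}.\tag{2}$$
Consider the lottery $\mu$ that quotes $p_a$ with probability $ar_a/S$, whatever the length of the job. Its value has the same numerator as (2), and its denominator is
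$$1+(S-R)q(\mu)\le1+\sum_aar_aq(p_a)\le2+\sum_a(a-1)r_aq(p_a).$$
This is at most twice the denominator in (2). Since $\mu$ does not depend on the objective, it obtains half of the welfare and half of the revenue. The simultaneous guarantee noted in [8] is $1/4$.

### 3.2 General Approximation

For several servers we replace (2) by an estimate. Suppose that each job is *willing* or not according to a fixed rule that uses only its own length, its own value, and independent randomness. Suppose also that a willing job is accepted whenever a server is free. Tables and lotteries have this form.

Let $\alpha$ be the expected long-run fraction of jobs that find a free server. It exists because the system is a finite Markov chain. Whether a job finds a free server is independent of its own attributes, so a table has value $\alpha\sum_aar_a\varphi(p_a)$ and a lottery has value $\alpha S\varphi(\mu)$.

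**Lemma 3.1.** *Let $\lambda$ be the expected number of willing jobs per step, and let $x$ be their expected total length. Then $\alpha\ge A(x)$. If $N\le1$ and $x>\lambda$, then*
$$A(x-\lambda)\le\alpha\le A(x-\lambda)\left(1+\frac{(k-1)\lambda}{x-\lambda}\right).$$

The proof is in Appendix A. The next lemma bounds what any policy can do.

**Lemma 3.2.** *For every policy with price list $P$, there are a distribution $\mu$ on $P$ and a number $\theta\in[0,1]$ such that $\theta Sq(\mu)\le k$ and, for every objective, the policy has value at most $\theta S\varphi(\mu)$. For a table, we can take $\mu$ to choose $p_a$ with probability $ar_a/S$.*

*Proof.* Let $ST\,y_T(p)$ be the expected total length of the jobs quoted $p$ in the first $T$ steps. Then $\sum_py_T(p)\le1$. A job's value is independent of its length and its quote. Hence the expected objective is $ST\sum_py_T(p)\varphi(p)$, and the expected accepted work is $ST\sum_py_T(p)q(p)$. The latter is at most $k(T+L)$.

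Take a convergent subsequence of $y_T$ and write its limit as $\theta\mu$. For a table, the jobs of length $a$ contribute $\alpha ar_a/S$ to this limit. ∎

We can now prove the main result of this section.

**Theorem 3.3.** *Consider a pool of $k$ servers with sub-Poisson arrivals and values independent of lengths, and any policy with a finite price list $P$.*

*(a) Some lottery on $P$ obtains at least a fraction $\gamma_k$ of the policy's welfare and, simultaneously, of its revenue. For a table, the lottery that quotes $p_a$ with probability $ar_a/S$ does so.*

*(b) For each objective, some fixed price in $P$ obtains at least half of the policy's value.*

*Proof.* Take $\mu$ and $\theta$ from Lemma 3.2 and let $x=Sq(\mu)$, so that $\theta\le\min(1,k/x)$.

(a) The two monotonicity statements in (1) give $A(x)\ge\gamma_k\min(1,k/x)\ge\gamma_k\theta$. By Lemma 3.1, the lottery $\mu$ has value at least $A(x)S\varphi(\mu)\ge\gamma_k\theta S\varphi(\mu)$ for every objective.

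(b) Let $c^*$ be the largest value of a fixed price in $P$. By Lemma 3.1 and (1), every $p\in P$ satisfies $S\varphi(p)\le c^*(1+Sq(p)/k)$. Averaging over $\mu$ gives $\theta S\varphi(\mu)\le c^*(\theta+\theta x/k)\le2c^*$. ∎

For many distributions the lottery is unnecessary. Suppose that the value distribution is continuous, and let $\bar p(u)$ be the largest price that sells with probability $u\in(0,1]$. The distribution is *regular* if $u\bar p(u)$, extended by $0$ at $u=0$, is concave.

**Corollary 3.4.** *In the setting of Theorem 3.3, if the value distribution is continuous, some fixed price obtains a fraction $\gamma_k$ of the policy's welfare. If it is also regular, the same price obtains a fraction $\gamma_k$ of the policy's revenue.*

*Proof.* We may assume that $q(\mu)>0$. The price $\bar p(q(\mu))$ sells as often as $\mu$ does, so it has the same $\alpha$. Any price that sells with probability $u$ has $\varphi_w=\int_0^u\bar p$ and $\varphi_r\le u\bar p(u)$, with equality for $\bar p(u)$. The first function of $u$ is concave, and so is the second under regularity. Now apply Jensen's inequality. ∎

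Some restriction on the arrivals is necessary. Let a step bring $M^3$ jobs with probability $M^{-2}$, and none otherwise. Let each job have $v=1$, and length $M^2$ with probability $1/M$ and length $1$ otherwise. A lottery accepts at most $k$ jobs per burst, regardless of their lengths, so its welfare is at most $k(M+1)/M^2\to0$. Now charge $2$ for short jobs and $1$ for long ones. A free server is then taken with probability at least $(1-o(1))M^{-2}$ per step and stays busy for $M^2$ steps, so the revenue is at least $k/2-o(1)$.

### 3.3 Tightness

Theorem 3.3 allows dynamic policies and batches of jobs, but neither is needed for the worst case.

**Theorem 3.5.** *Fix $k\ge1$ and $\varepsilon>0$. For each of the following statements, there are an instance with one arrival per step and two job lengths, and a table, for which the statement holds.*

*(a) For every objective, every lottery obtains at most a fraction $\gamma_k+\varepsilon$ of the table's value.*

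*(b) For every objective, every fixed price obtains at most a fraction $1/2+\varepsilon$ of the table's value.*

*(c) Every fixed price obtains at most a fraction $\varepsilon$ of the table's welfare or at most a fraction $\varepsilon$ of its revenue.*

*The lotteries and fixed prices may use prices outside the table.*

For (a) and (b), most jobs have length exactly $k$. Such jobs can keep all servers busy and still release one for every new arrival. A table accepts all of them and also catches the rare long jobs of very high value. A lottery that accepts cheap short jobs must accept cheap long jobs too, and by the upper bound in Lemma 3.1 these cause as much blocking as in Erlang's model. The full proof is in Appendix B.

### 3.4 Extension

For welfare on one server, [8] also obtains half of the offline optimum when length and value are correlated. The offline optimum is the long-run expected welfare per step of a scheduler that knows all jobs in advance. We extend this result to pools, using the threshold rule of [9].

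**Theorem 3.6.** *Consider a pool of $k$ servers with sub-Poisson arrivals, and allow a job's length and value to be dependent. Some fixed price $p$, with random tie-breaking when $v=p$, obtains a fraction $\gamma_k$ of the offline optimal welfare.*

*Proof.* If $S\le k$, take $p=0$ and make every job willing. Otherwise, choose $p$ and the tie-breaking probability so that the willing jobs have expected total length $x=k$ per step. In both cases $x\le k$ and $p(k-x)=0$. Let $W$ be the expected total value of the willing jobs per step.

Every job satisfies $av\le ap+a(v-p)^+$, and a feasible set of jobs from the first $T$ steps has total length at most $k(T+L)$. The offline optimum is therefore at most $pk+(W-px)=W$. Our price obtains $\alpha W\ge A(x)W\ge\gamma_kW$. ∎

## 4 Few Prices

In this section we assume that $k=1$ and $N\le1$, as in the main theorem of [8]. We compare an arbitrary table with one that has few distinct entries.

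**Theorem 4.1.** *Consider one server with at most one arrival per step and values independent of lengths. Fix an objective and a table.*

*(a) For every $d\ge1$, some table that uses at most $d$ of the original prices obtains a fraction $d/(d+1)$ of the original value.*

*(b) For every integer $m\ge2$, some table that uses at most $2m+1$ of the original prices obtains a fraction $1-3(\ln m)/m^3$ of the original value.*

*In both cases, the lengths are split into at most that many intervals, with one price for each interval.*

For example, $21$ prices always retain more than $99\%$.

*Proof.* Let $P$ be the set of original prices. We may assume that the original value is positive, and we scale $\varphi$ so that it equals $1$. By (2),
$$\sum_ar_a\big[a\varphi(p_a)-(a-1)q(p_a)\big]=1.$$
A table $(p'_a)$ has value at least $1-\varepsilon$ exactly when
$$\sum_ar_a\big[a\varphi(p_a')-(1-\varepsilon)(a-1)q(p_a')\big]\ge1-\varepsilon.$$
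Since $\sum_ar_a\le1$, it suffices that every length $a$ satisfies
$$a\varphi(p'_a)-(1-\varepsilon)(a-1)q(p'_a)+\varepsilon\ \ge\ a\varphi(p_a)-(a-1)q(p_a).\tag{3}$$
This holds if $p'_a=p_a$.

(a) Let $\varepsilon=1/(d+1)$. Lengths below $d$ keep their prices. All other lengths receive a price that maximizes $\varphi(p)-(1-\varepsilon)q(p)$ over $P$. Call the maximum $\psi$. For $a\ge d$, the left side of (3) is at least $a\psi+\varepsilon$. The right side is at most $a\psi+(1-\varepsilon a)q(p_a)\le a\psi+\varepsilon$.

(b) Let $\varepsilon=3(\ln m)/m^3$. Then $0<\ln(1/\varepsilon)\le3\ln m$. Put
$$t_a=1/a,\qquad \ell_p(t)=\varphi(p)-(1-t)q(p).$$
Replace each $p_a$ by a maximizer of $\ell_p(t_a)$ over $P$. This can only increase the right side of (3). Write $q_a=q(p_a)$. For $b<a$, the optimality of $p_a$ and $p_b$ gives
$$0\le\ell_{p_a}(t_a)-\ell_{p_b}(t_a)\le(t_b-t_a)(q_b-q_a).$$
Hence $q_a$ is nonincreasing in $a$, and so is $y_a=t_a+(1-t_a)q_a\in[t_a,1]$.

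Let $y=t_a+(1-t_a)q_b\in[y_a,y_b]$. After division by $a$, condition (3) for $p'_a=p_b$ reads $\ell_{p_a}(t_a)-\ell_{p_b}(t_a)\le\varepsilon y$. It therefore holds if
$$\frac{(t_b-t_a)(q_b-q_a)}{y}=\frac{a-b}{b(a-1)}\left(1-\frac{y_a}{y}\right)\le\varepsilon.\tag{4}$$
The expression in (4) is at most $1/b$. For $b\ge2$, it is also at most
$$\left(\frac1{b-1}-\frac1{a-1}\right)\ln\frac{y_b}{y_a}.\tag{5}$$

We now form groups of lengths and give each group the price of its shortest length. Each length up to $m$ is a group by itself. The lengths of at least $1/\varepsilon$ form one group, for which (4) holds because $1/b\le\varepsilon$. For $m<a<1/\varepsilon$, define
$$z_a=\frac m{a-1}+\frac{\ln(y_a/\varepsilon)}{\ln(1/\varepsilon)}\in(0,2].$$
Both summands are nonincreasing in $a$. Split $(0,2]$ into $m$ intervals of width $2/m$, and group these lengths by the interval that contains $z_a$.

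Within a group, the changes in the two summands add up to at most $2/m$, so their product is at most $1/m^2$. Thus (5) is at most $\ln(1/\varepsilon)/m^3\le\varepsilon$. There are at most $2m+1$ groups. ∎

Both the exponent and the logarithm in part (b) are necessary.

**Theorem 4.2.** *For every $d\ge2$, there is an instance with one server and at most one arrival per step in which every table with at most $d$ distinct prices loses at least a fraction*
$$\frac{\ln d}{12800\,d^3}$$
*of the welfare of some unrestricted table. The same holds for revenue.*

The instance has $2d$ lengths between $2d$ and $4d$, whose optimal sale probabilities spread roughly geometrically between $1/d$ and $1$. At least half of the lengths must then be mispriced by a fixed fraction of the spacing. The proof is in Appendix C. Together, the two theorems show that the worst-case loss with $d$ prices is $\Theta((\log d)/d^3)$.

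## 5 Multiple Pools

We now consider $n$ pools with $k$ servers each. Every pool has its own sub-Poisson arrivals and its own length distribution, and jobs cannot move between pools. Values are independent of lengths and have the same distribution in all pools. The value of a scheme is the sum of its values over the pools. Define
$$\Lambda_n=\sum_{j=1}^n\frac2{2j-1}=2H_{2n}-H_n<H_n+\ln4.$$
Note that $\Lambda_1=2$, and that $\Lambda_n<2H_n$ for $n\ge2$.

**Theorem 5.1.** *In this setting, let each pool use any policy with a finite price list. For each objective, one of these prices, used as a fixed price in all pools, obtains at least a fraction $1/\Lambda_n$ of the total value. No fixed price can guarantee more than $1/H_n$, even when each pool has one job length and one arrival per step.*

The proof, given in Appendix D, treats lengths and pools together. This avoids multiplying two separate losses. The second statement also confirms the tightness of the bound $1/H_n$ against one price per server, for which [8] gave evidence but no proof.

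## 6 Conclusion

We determined the exact worst-case cost of ignoring job lengths on a pool of identical servers with sub-Poisson arrivals. We also found the order of the loss from a short price list on one server, and we located the factor lost by one fixed price on $n$ equal pools to within an additive constant. Several questions remain.

- What is the exact ratio for two prices on one server?
- How does the loss from $d$ prices, measured against arbitrary tables, behave on a pool?
- What can one price guarantee when a job needs several servers at once?

## A Proof of Lemma 3.1

If $\lambda=0$ then $\alpha=1$, so assume that $\lambda>0$. Let $G$ be the length distribution of a willing job, and let $\rho=\lambda/R$ be the probability that a job is willing.

A state $s\in\mathbb Z_{\ge0}^k$ lists the number of steps, including the current one, for which each server is committed. Let $V_T(s)$ be the expected number of jobs accepted in $T$ steps from state $s$. Then $V_T(\mathbf 0)/T\to\alpha\lambda$.

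We extend functions of the state multilinearly to finitely supported signed measures, identifying an integer $i$ with the point mass $\delta_i$. The notation $\nu^j$ stands for $j$ arguments equal to $\nu$. The map $\tau(i)=\max(i-1,0)$ acts on states coordinatewise and on measures by pushforward.

For a symmetric function $V$, define symmetric functions $DV$ and $JV$ by
$$DV(s)=V(\tau s),\qquad JV(0,z)=1+V(G,z),$$
with $JV(s)=V(s)$ if $s$ has no zero coordinate. These operators describe the end of a step and the arrival of a willing job. With $J_\rho V=(1-\rho)V+\rho JV$, we have
$$V_0=0,\qquad V_{T+1}=\mathbb E\big[J_\rho^NDV_T\big].$$

**Step 1: An invariant.** Call a symmetric function $V$ *good* if, for all values $z$ of the remaining arguments:

1. $V(\cdot,z)$ is nonincreasing;
2. $V(0,z)-V(G,z)\le1$;
3. $V(\nu,\nu,z)\le0$ for every signed measure $\nu$ of total mass zero.

Property 3 is vacuous for $k=1$. By averaging, the properties also hold when the entries of $z$ are probability distributions.

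Convex combinations preserve goodness. So does $D$: properties 1 and 3 are immediate, and property 2 follows from $V(\tau G,\tau z)\ge V(G,\tau z)$. For $J$ there are two cases.

*Case 1: $z$ has a zero coordinate.* As a function of the other arguments, $JV$ equals $1+V$ with that zero replaced by $G$. All three properties are inherited.

*Case 2: $z$ has no zero coordinate.* We have $JV(i,z)=V(i,z)$ for $i\ge1$, and $JV(0,z)=1+V(G,z)\ge V(0,z)$. This gives properties 1 and 2. For property 3, let $\hat i=i$ for $i\ge1$ and $\hat0=G$, and extend this map linearly to measures. Then
$$JV(i,j,z)=V(\hat i,\hat j,z)+\mathbf 1\{i=0\}+\mathbf 1\{j=0\}-\kappa\,\mathbf 1\{i=j=0\},$$
where $\kappa=1+V(G,G,z)-V(G,0,z)\ge0$. If $\nu$ has mass zero, so does $\hat\nu$, and
$$JV(\nu,\nu,z)=V(\hat\nu,\hat\nu,z)-\kappa\,\nu(0)^2\le0.$$

It follows that every $V_T$ is good.

**Step 2: At most one arrival per step.** Suppose that $N\le1$ and that $\beta=x/\lambda-1$, the mean of $\tau G$, is positive. Put $\sigma=\delta_0-\tau G$. Properties 1 and 2 give $0\le V_T(\sigma,z)\le1$. The recursion becomes $V_{T+1}(s)=V_T(\tau s)$ if all servers are busy, and otherwise
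$$V_{T+1}(0,z)=V_T(0,\tau z)+\lambda\big(1-V_T(\sigma,\tau z)\big).$$

Define a probability distribution $e$ on the positive integers by $e(i)=(\tau G)([i,\infty))/\beta$. Its shift is $\tilde e=\tau e=e+\sigma/\beta$. Let $\pi_j=(\lambda\beta)^j/(j!Z_k(\lambda\beta))$, and put
$$\Phi_T=\sum_{j=0}^k\pi_jV_T(e^j,0^{k-j}),\qquad c_{j,i}=V_T(\sigma,\tilde e^{\,i},e^{j-1-i},0^{k-j})\quad(0\le i<j\le k).$$
Changing one argument at a time gives
$$V_T(\tilde e^{\,j},0^{k-j})-V_T(e^j,0^{k-j})=\frac1\beta\sum_{i<j}c_{j,i}.$$
The arrival term for $j-1$ busy servers is $\lambda(1-c_{j,j-1})$. Since $\pi_j/\beta=\lambda\pi_{j-1}/j$, we obtain
$$\Phi_{T+1}-\Phi_T=\lambda\sum_{j=1}^k\pi_{j-1}\Big(1+\frac1j\sum_{i<j}(c_{j,i}-c_{j,j-1})\Big).$$

Now $c_{j,i}-c_{j,i+1}=-V_T(\sigma,\sigma,\tilde e^{\,i},e^{j-2-i},0^{k-j})/\beta$. This is nonnegative by property 3. It is at most $1/\beta$ because $V_T(\sigma,\cdot)$ takes values in $[0,1]$. As $\sum_{j=1}^k\pi_{j-1}=A(\lambda\beta)$ and $\Phi_0=0$, we get
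$$T\lambda A(\lambda\beta)\le\Phi_T\le T\lambda A(\lambda\beta)\Big(1+\frac{k-1}\beta\Big).$$
Property 1 gives
$$\Phi_T\le V_T(\mathbf 0)=V_{T+L}(L,\dots,L)\le\Phi_{T+L}.$$
Since $\lambda\beta=x-\lambda$, the two-sided estimate follows. We have also shown that
$$V_T(\mathbf 0)\ge T\lambda A(x)\quad\text{for all }T.\tag{6}$$
If $N\le1$ and $\beta=0$, every willing job is accepted, so (6) holds then as well.

**Step 3: Poisson arrivals.** First let each step consist of $M>\lambda$ opportunities, each of which independently brings a willing job with probability $\lambda/M$. Compare this with a *fine* system in which each opportunity is a step of its own and all lengths are multiplied by $M$. Let $\widetilde V$ denote the value functions of the fine system, whose parameters are $\lambda/M$ and $x$.

Start the two systems in states $s$ and $Ms$, and give them the same jobs. During the first $M$ opportunities neither releases a server, so they accept the same jobs. Afterwards, each coordinate of the fine state is at least $M$ times the corresponding original coordinate. By induction and property 1, $V_T(s)\ge\widetilde V_{MT}(Ms)$.

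Applying (6) to the fine system therefore proves (6) for the original one. As $M\to\infty$, the binomial distribution converges in total variation to the Poisson distribution. At most $kT$ jobs are accepted in $T$ steps, so (6) passes to the limit and holds for Poisson $N$.

**Step 4: Sub-Poisson arrivals.** For good $V$, we claim that $V-2JV+J^2V\le0$. With no free server, the expression is zero. With exactly one, it equals $V-JV$, which is nonpositive by property 2. At a state $(0,0,z)$, it equals $V(\delta_0-G,\delta_0-G,z)$, which is nonpositive by property 3.

Since $J$ is affine,
$$V-2J_\rho V+J_\rho^2V=\rho^2(V-2JV+J^2V)\le0.$$
Applying this to each iterate shows that the bounded sequence $j\mapsto J_\rho^jV(s)$ is concave. Hence $\mathbb E[J_\rho^NV]\ge\mathbb E[J_\rho^{N'}V]$, where $N'$ is Poisson with mean $R$.

The operators $J_\rho$ and $D$ preserve pointwise inequalities. By induction, $V_T$ is at least its Poisson counterpart. Thus (6) holds, and $\alpha\ge A(x)$. ∎

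## B Proof of Theorem 3.5

We first find $h>0$ such that
$$(y+h)A(y)\le(k+h)\gamma_k\quad\text{for all }y\ge0.\tag{7}$$
Let $h=-(A(k)+kA'(k))/A'(k)$, which is positive by (1). Then $(y+h)A(y)$ has derivative zero at $y=k$. With $\omega=(k+h)\gamma_k$, the polynomial
$$Q(y)=\omega Z_k(y)-(y+h)Z_{k-1}(y)=\sum_{j<k}(\omega-h-j)\frac{y^j}{j!}+(\omega-k)\frac{y^k}{k!}$$
therefore vanishes together with its derivative at $y=k$.

If $Q$ is identically zero, (7) holds. Otherwise, note that $\omega-h-j$ decreases in $j$. The coefficients of $Q$ thus change sign at most twice, and if they change twice, the leading coefficient is positive. By Descartes' rule of signs, they change exactly twice, and the double root $k$ is the only positive root. Hence $Q\ge0$ on $[0,\infty)$, which is (7).

**The instance for (a) and (b).** Fix $h>0$ and let $M\to\infty$. One job arrives in each step. Its length is $M^2$ with probability $1/M$, and $k$ otherwise. Its value per step is $hM$ with probability $M^{-2}$, and $1$ otherwise. Thus $S=M+k(1-1/M)$.

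The table charges $1$ for short jobs and $hM$ for long ones. The probability that a willing long job arrived in the preceding $M^2$ steps is at most $1/M$. If none did, at most $k-1$ earlier jobs are still running, so a server is free. The table's revenue, and hence its value for every objective, is therefore at least
$$(1-1/M)\big(k(1-1/M)+h\big)=k+h-o(1).$$
Since welfare is at least revenue, it remains to bound the welfare of the simple schemes.

**(a)** Take $h$ as in (7). A lottery $\mu$ has $\varphi_w(\mu)\le q(\mu)+h/M$, and we may assume that $q(\mu)>0$. Put $y=(S-1)q(\mu)$. By the upper bound in Lemma 3.1, the welfare of the lottery is at most
$$A(y)\Big(1+\frac{k-1}{S-1}\Big)\Big(\frac{S}{S-1}\,y+\frac SM\,h\Big)\le(1+o(1))(y+h)A(y),$$
uniformly in $\mu$. By (7), this is at most $(1+o(1))(k+h)\gamma_k$.

**(b)** Take $h=k$, so that the table obtains $2k-o(1)$. A price $p\le1$ makes every job willing, and has welfare at most $k\,\mathbb E[v]=k+o(1)$. A price $p>1$ has welfare at most $Sh/M=k+o(1)$.

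**(c)** Let one job arrive per step, with length $1$ or $2$ equally likely. Let $v=2^j$ with probability $2^{-j}$ for $1\le j\le M^2$, and $v=M2^{M^2}$ with the remaining probability $2^{-M^2}$.

The table with $p_1=0$ and $p_2=M2^{M^2}$ has $x\le1$, so $\alpha\ge1/2$ by Lemma 3.1 and (1). Its welfare is at least $M^2/4$, and its revenue is at least $M/2$.

A price $p\le2^{M^2}$ has $pq(p)\le2$, so its revenue is at most $2S=3$. A higher price has $\varphi_w(p)\le M$, so its welfare is at most $3M/2$. In either case, one of the two ratios is at most $6/M$. ∎

## C Proof of Theorem 4.2

Use the lengths $a=2d+1,\dots,4d$, and define
$$t_a=\frac1a,\qquad t_0=\frac1{2d},\qquad\eta=\frac1{4d\ln d},\qquad q_a=e^{-(t_0-t_a)/\eta},\qquad r_a=\frac1{2d\,a\,q_a}.$$
Then $1/d\le q_a<1$ and $aq_a\ge2$, so $\sum_ar_a\le1$. Also $ar_aq_a=1/(2d)$ for every $a$. Put $h=(1-\eta)/S>0$ and
$$f(u)=h+(1-t_0+\eta)u-\eta u\ln u\qquad(0\le u\le1).$$
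The function $f$ is increasing and strictly concave.

Let $\tilde f$ agree with $f$ on $[1/d,1]$ and be linear through the origin on $[0,1/d]$. It is concave and at most $f$. Let $\xi$ be uniform on $(0,1)$. For welfare take $v=\tilde f'(\xi)$, and for revenue take $v=\tilde f(\xi)/\xi$. In both cases every price satisfies $\varphi(p)\le f(q(p))$. Moreover, for each $u\in[1/d,1]$, some price has $q(p)=u$ and $\varphi(p)=f(u)$, namely $f'(u)$ for welfare and $f(u)/u$ for revenue.

Let $\chi(z)=z\ln z-z+1\ge0$. Direct substitution gives
$$f(u)-(1-t_a)u=h+\eta q_a-\eta q_a\,\chi(u/q_a).$$
By the choice of $h$, we have $\sum_aar_a(h+\eta q_a)=1$.

Consider a table that sells to length $a$ with probability $z_aq_a$. In (2), the denominator minus the numerator is at least $\frac\eta{2d}\sum_a\chi(z_a)$, and the denominator is at most $\frac1{2d}\sum_a(1+z_a)$. Its value $c$ therefore satisfies
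$$1-c\ \ge\ \eta\,\frac{\sum_a\chi(z_a)}{\sum_a(1+z_a)}.\tag{8}$$
The unrestricted table with $z_a=1$ and $\varphi(p_a)=f(q_a)$ for all $a$ has value exactly $1$.

Consecutive numbers $\ln q_a$ differ by $1/(a(a+1)\eta)\ge\delta$, where $\delta=(\ln d)/(4d)<0.1$. Call a length *mispriced* if $z_a=0$ or $|\ln z_a|\ge\delta/2$. Each price serves at most one length that is not mispriced. A table with at most $d$ prices therefore misprices at least $d$ lengths.

The inequality $\ln\sqrt z\ge1-1/\sqrt z$ gives $\chi(z)\ge(\sqrt z-1)^2$, which also holds at $z=0$. For a mispriced length it follows that
$$\chi(z_a)\ge\max(1,z_a)\,(1-e^{-\delta/4})^2\ge\frac{\delta^2}{50}(1+z_a).$$
There are at most $d$ other lengths, and each has $1+z_a\le3$. So the mispriced lengths contribute at least a quarter of $\sum_a(1+z_a)$. By (8),
$$1-c\ge\frac{\eta\delta^2}{200}=\frac{\ln d}{12800\,d^3}.\qquad∎$$

## D Proof of Theorem 5.1

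Let $S_j$ be the value of $S$ for pool $j$. Put $b_j=k/S_j$ and
$$g(u)=\Big(\sum_{i=1}^n\frac1{b_i+u}\Big)^{-1}.$$
This function is positive and increasing on $[0,\infty)$. It is concave because the harmonic mean is concave.

Let $c^*$ be the largest total value of a fixed price taken from the lists. By Lemma 3.1 and (1), the price $p$ has value at least $k\varphi(p)/(b_i+q(p))$ in pool $i$. Hence every listed price satisfies $k\varphi(p)\le c^*g(q(p))$.

Apply Lemma 3.2 to pool $j$, obtaining $\mu$ and $\theta$ with $\theta q(\mu)\le b_j$. The policy of this pool has value at most
$$\frac{\theta k\varphi(\mu)}{b_j}\le\frac{c^*\theta g(q(\mu))}{b_j}\le\frac{c^*g(\theta q(\mu))}{b_j}\le\frac{c^*g(b_j)}{b_j}=\frac{c^*}{w_j},\qquad\text{where } w_j=\sum_{i=1}^n\frac{b_j}{b_i+b_j}.$$

Order the pools so that $w_1\le\dots\le w_n$. As for the scores in a tournament, pairing the terms $(i,j)$ and $(j,i)$ gives, for every $t$,
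$$\sum_{j\le t}w_j\ge\sum_{i,j\le t}\frac{b_j}{b_i+b_j}=\frac{t^2}2=\sum_{j\le t}\Big(j-\frac12\Big).$$
Convexity of $w\mapsto1/w$ now yields
$$\sum_j\frac1{j-1/2}-\sum_j\frac1{w_j}\ \ge\ \sum_j\frac{w_j-(j-1/2)}{w_j^2}\ \ge\ 0.$$
The last step is summation by parts: the numerators have nonnegative partial sums, and $1/w_j^2$ is nonincreasing. The total value of the policies is thus at most $\Lambda_nc^*$.

For the second statement, let $M\to\infty$. The possible values are $v_j=1/(n-j+1)$ for $1\le j\le n$, with $\Pr[v\ge v_j]=M^{-2(j-1)}$. Pool $j$ receives one job of length $M^{2j-1}$ in every step.

At price $v_j$, pool $j$ has $x=M$, so its revenue is at least $v_j\,kM/(k+M)$. Separate prices therefore obtain revenue at least $kH_n-o(1)$.

Now consider a fixed price that sells exactly when $v\ge v_j$. Each pool $i\ge j$ has welfare at most $k\,\mathbb E[v\mid v\ge v_j]\le k(v_j+M^{-2})$. Each pool $i<j$ has welfare at most $M^{2i-1}M^{-2(j-1)}\le1/M$. The total welfare is at most $k+o(1)$, so the ratio is at most $1/H_n+o(1)$ for every objective. ∎
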